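# Minimax Regret for Nearly Linear Control via Model-Based Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear quadratic control with a known input matrix, regret is governed by the *squared* estimation error. We decide whether this fast rate survives a small unknown nonlinear residual, on a single trajectory and against the globally optimal nonlinear policy. We first show that it can fail. For a system with a singular state matrix, an arbitrarily small Lipschitz residual on $\mathbb R^n$ forces regret $\Omega(T^{(n+1)/(n+2)})$. We then give a policy that blends a black-box regressor with the linear model through a confidence coefficient, and prove that it is stable for every regressor. Whenever the state matrix is invertible, this policy attains the fast rate without any convexity, margin or excitation assumption. Its regret is $O(\log T)$ for linearly parameterized residuals and $O(T^{n/(2\beta+n)})$ for $\beta$-Hölder residuals. The latter rate is minimax optimal, with no logarithmic gap.

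***Keywords:*** online control, nonparametric regression, certainty equivalence, minimax regret

## 1 Introduction

Many learning-based controllers fit a model and then plan in it. For linear systems with quadratic costs, a model error $\varepsilon$ raises the cost per step by only $O(\varepsilon^2)$ [2]. If the input matrix is known, the process noise provides all the exploration needed, and regret is polylogarithmic in the horizon $T$ [3, 4]. In this sense control is as easy as prediction.

Real plants are only approximately linear. We therefore consider

$$
x_{t+1}=\underbrace{Ax_t+Bu_t}_{\text{known linear model}}+\underbrace{f(x_t)}_{\text{unknown residual}}+\;w_t ,\tag{1}
$$

with states $x_t\in\mathbb R^n$, actions $u_t\in\mathbb R^m$ and Gaussian noise $w_t$. However small the Lipschitz constant of $f$ is, the cost-to-go can be nonconvex in the action. The optimal policy can then jump, and near a jump a model error $\varepsilon$ costs order $\varepsilon$. Existing analyses of nonlinear control either accept a slow rate or assume regularity that excludes such jumps. This leaves the following question open.

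*When actuation is known, is learning to control the nonlinear system (1) as easy as learning to predict it, and what is the minimax regret?*

**Contributions.** The answer is yes if $A$ is invertible, and no in general.

**Theorem (Informal).** *Let $f$ be $\beta$-Hölder, $\beta\ge1$, with a sufficiently small Lipschitz constant. The minimax regret against the optimal nonlinear policy is*

$$
\underbrace{\Theta\big(T^{\,n/(2\beta+n)}\big)}_{\text{every system with invertible }A}\qquad\text{and}\qquad\underbrace{\Theta\big(T^{\,(\beta+n)/(2\beta+n)}\big)}_{\text{worst singular }A,\ n\ge2}.
$$

*If $f$ lies in a known finite-dimensional space, the corresponding rates are $O(\log T)$ and, in the worst case, $\Theta(\sqrt T)$.*

The invertible case includes every matrix $A=e^{hA_c}$ obtained by sampling a continuous-time linear model.

Our starting point is the work of Li, Yang, Qu, Lin, Low and Wierman [1]. They stabilize a fixed black-box policy by blending it with a linear quadratic regulator (LQR). Through the Bellman equation, they also show that the optimal nonlinear policy stays near the LQR. Their system is noiseless, and they do not learn the residual.

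We use both ideas for learning. Blending a black-box *model* with the linear one keeps every planned policy near the LQR. This gives stability, and it also keeps the state distribution comparable to a known Gaussian, even in the tails. No deliberate exploration is then needed anywhere in $\mathbb R^n$. To handle jumps, we bound the loss from a wrong action by a second difference of the true value function. When $A$ is invertible, the noise averages this second difference to $O(\varepsilon^2)$.

**Related work.**

*Linear quadratic control.* Mania, Tu and Recht [2] prove the quadratic bound for certainty equivalence. Regret is polylogarithmic when $B$ is known [3, 4], and of order $\sqrt T$ in the worst case when it is not [5]. These proofs use the Riccati structure of the optimal policy.

*Nonlinear control.* Regret $\tilde O(\sqrt T)$ is known for matched parametric uncertainty, against a controller that cancels it [6], and for episodic kernelized dynamics [7]. The closest fast-rate result is that of Wang, Lee, Ziemann and Matni [8]. They obtain logarithmic episodic regret for smooth parametric systems whose optimal policy is persistently exciting. As in [9], the cost is expanded to second order under regularity assumptions on the controller.

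For nonparametric dynamics, Muehlebach, He and Jordan [10] obtain $O(T\epsilon^2+\epsilon^{-2}\log m(\epsilon))$ under smoothness and excitation assumptions, where $m(\epsilon)$ is a packing number. With Lipschitz entropy in $n$ dimensions, this is $T^{(n+2)/(n+4)}$. General Lipschitz MDPs of dimension $d$ admit $\tilde O(T^{(d+1)/(d+2)})$ [11]. Several of these works allow unknown actuation or large nonlinearities, so our results do not subsume them.

Nonparametric tracking without a control cost, where regret reduces directly to prediction error, is studied in [12]. Policy gradient over linear policies for nearly linear systems is studied in [13].

| | Setting | Unknown dynamics | Regret |
|---|---|---|---|
| [3, 4] | one trajectory | linear, $B$ known | polylogarithmic |
| [6] | one trajectory | parametric, matched | $\tilde O(\sqrt T)$ |
| [8] | episodic | smooth parametric | logarithmic, given excitation |
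| [10] | one trajectory | Lipschitz | $O(T^{(n+2)/(n+4)})$, given regularity |
| This work, $\det A\neq0$ | one trajectory | small parametric residual | $O(\log T)$ |
| This work, $\det A\neq0$ | one trajectory | small Lipschitz residual | $\Theta(T^{n/(n+2)})$ |

*Fast rates from margins.* Fast rates follow from *assumed* margin or curvature conditions in classification [14] and reinforcement learning [15, 16]. Noise is also known to replace exploration in contextual bandits [17]. Our dyadic argument follows [14], but we derive the margin from the dynamics, using the classical semiconcavity of value functions [18].

## 2 Background and Model

Write $|\cdot|$ for the Euclidean norm and $\langle x\rangle=1+|x|$. The system starts at $x_0=0$, and the stage cost is $\mathrm{cost}(x,u)=x^\top Qx+|u|^2$.

**Assumption 1 (System).** The pair $(A,B)$ is stabilizable, $B\ne0$, $Q\succ0$, and the $w_t$ are i.i.d. $\mathcal N(0,I)$.

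Other positive definite control costs and noise covariances reduce to this case by linear changes of coordinates.

**Assumption 2 (Residual).** The function $f:\mathbb R^n\to\mathbb R^n$ is $\ell$-Lipschitz and $|f(0)|\le\ell$.

We study two classes of residuals that satisfy Assumption 2.

- For $\beta\ge1$ and a fixed $\Lambda>0$, the class $\mathcal H_\beta$ consists of those $f$ with the following property. For each $x$ there is a polynomial map $p_x$ of degree less than $\beta$ such that $|f(x')-p_x(x')|\le\Lambda|x'-x|^\beta$ whenever $|x'-x|\le1$. For $\beta=1$ and $\Lambda=\ell$, this adds nothing to Assumption 2.
- For a known Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^{n\times d}$, the class $\mathcal L_\Psi$ consists of those $f$ of the form $\Psi(\cdot)\vartheta$. We may take the columns of $\Psi$ to be linearly independent as functions.

**Model-based advice.** Let $P\succ0$ be the stabilizing solution of the Riccati equation

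$$P=Q+A^\top PA-A^\top PBH^{-1}B^\top PA,\qquad H=I+B^\top PB.$$

The LQR is $u=-Kx$ with $K=H^{-1}B^\top PA$, and $F=A-BK$ is stable. When $f=0$, its stationary covariance $\Sigma$ solves $\Sigma=F\Sigma F^\top+I$. Put

$$q(x)=\tfrac12x^\top\Sigma^{-1}x .$$

**Planning.** Let $\mathcal G_\ell$ be the set of Borel maps $g$ with $|g(x)|\le\ell\langle x\rangle$. For small $\ell$ and $g\in\mathcal G_\ell$, Lemma 3 constructs a solution of the Bellman equation

$$
h_g(x)+J_g=\min_{u\in\mathbb R^m}\big\{\mathrm{cost}(x,u)+W_g(Ax+g(x)+Bu)\big\},\qquad W_g(y)=\mathbb E\,h_g(y+w),\tag{2}
$$

where $w\sim\mathcal N(0,I)$, together with a Borel minimizer $\pi_g$. Our question is statistical, so we treat $g\mapsto\pi_g$ as an oracle.

**Performance metric.** Let $J(f)$ be the infimum of the long-run (limsup) average expected cost over all causal policies that know $f$. A learner, possibly randomized, has regret

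$$\mathsf{Reg}_T(f)=\mathbb E\sum_{t<T}\mathrm{cost}(x_t,u_t)-TJ(f).$$

Throughout, we fix $\theta\in(0,\frac12)$ and $\zeta>1$. For $\mathcal H_\beta$ we choose them so that $\zeta\beta/(2\beta+n)<\theta$. The threshold $\ell_0>0$ below depends only on $A,B,Q,\theta,\zeta$. Positive constants $c,C$ may also depend on the class, but never on $T$ or on the particular $f$.

## 3 Warm-up: Known Actuation Is Not Enough

The linear theory suggests that regret should always equal the accumulated squared estimation error. Our first result refutes this. The proof is in Appendix E.

**Theorem 1.** *Let $n\ge2$, $A=\mathrm{diag}(\frac12,0,\dots,0)$, $B=e_2$ and $Q=I$. For every $\ell>0$ and all large $T$, every learner satisfies*

$$\sup_{f\in\mathcal H_\beta}\mathsf{Reg}_T(f)\ge cT^{(\beta+n)/(2\beta+n)}.$$

*There is also a smooth $\Psi$ with two columns such that $\sup_{f\in\mathcal L_\Psi}\mathsf{Reg}_T(f)\ge c\sqrt T$.*

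In the construction, two distant actions are tied on a set of states of positive volume. The sign of a tiny perturbation of $f$ breaks the tie, and a wrong guess has a first-order cost. Such a large set of ties is possible because $x\mapsto Ax+f(x)$ collapses volume. The next section shows that ruling out this collapse restores the fast rate.

## 4 $\lambda$-Confident Certainty Equivalence

The policy accepts any regressor whose output $\hat f_N(x)$ is jointly measurable in the data and $x$.

> **Algorithm 1.** Play $u_0=0$. For $N=1,2,4,\dots$:
>
> 1. Fit $\hat f_N$ to the pairs $(x_t,\;x_{t+1}-Ax_t-Bu_t)$ for $t<N$.
> 2. Set $\lambda_N(x)=\min\{1,\ \ell\langle x\rangle/|\hat f_N(x)|\}$ and $g_N=\lambda_N\hat f_N$.
> 3. Play $u_t=\pi_{g_N}(x_t)$ for $N\le t<2N$.

The planner thus uses the drift $\lambda_N\cdot(Ax+\hat f_N(x))+(1-\lambda_N)\cdot Ax$, where $\lambda_N$ is the confidence in the black box. Step 2 projects onto a ball containing $f(x)$, so it never increases the error.

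**Definition 1.** A regressor is *$(\varepsilon_N)$-consistent* for $f$ if, when used in Algorithm 1,

$$\big(\mathbb E|g_N(x)-f(x)|^4\big)^{1/4}\le\varepsilon_N\,e^{\theta q(x)}\qquad\text{for all }x\text{ and }N.$$

The exponential weight permits large errors at states that the LQR rarely visits.

### 4.1 Theoretical guarantees

**Stability.** The first guarantee requires no accuracy from the regressor.

**Theorem 2.** *If $\ell\le\ell_0$, then for every regressor the states of Algorithm 1 satisfy $\sup_t\mathbb E\,e^{(\theta+1/2)q(x_t)}\le C$.*

**Regret.** The main result converts prediction error into regret.

**Theorem 3.** *Let $\ell\le\ell_0$, and let the regressor be $(\varepsilon_N)$-consistent for $f$. Then Algorithm 1 satisfies*

$$
\mathsf{Reg}_T(f)\le C\sum_{N=2^j\le T}\big(1+N\varepsilon_N^2\big)\qquad\text{if }A\text{ is invertible}.
$$

*For arbitrary $A$, the same bound holds with $\varepsilon_N$ in place of $\varepsilon_N^2$.*

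The following lower bound applies to every system.

**Theorem 4.** *Under Assumption 1, for every $\ell>0$ and all large $T$, every learner satisfies $\sup_{f\in\mathcal H_\beta}\mathsf{Reg}_T(f)\ge cT^{n/(2\beta+n)}$.*

Theorems 2, 3 and 4 are proved in Appendices B, C and E.

## 5 Implementing the Regressor

Both regressors below use finitely many balls $E_j$. Let $\bar r_j$ be the average of the responses $x_{t+1}-Ax_t-Bu_t$ over the times $t<N$ with $x_t\in E_j$. If some ball has not been visited, the output is $0$.

**Hölder residuals.** Fix nodes $\xi_j$ in the open unit ball at which interpolation by polynomials of degree less than $\beta$ is uniquely solvable. Choose $r_0>0$ so small that the balls $\mathbb B(\xi_j,r_0)$ lie in the unit ball and have the following property. For any probability measures $\mu_j$ on these balls, there are unique weights $\alpha_j$ with $\sum_j\alpha_j\mu_j(p)=p(0)$ for all such polynomials $p$, and $|\alpha_j|\le C$. This is possible because the moment matrix is then close to the invertible interpolation matrix.

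At a query point $x$, set

$$b=\big(e^{\zeta q(x)}/N\big)^{1/(2\beta+n)}.$$

If $b>1$, output $0$. Otherwise let $E_j=\mathbb B(x+b\xi_j,br_0)$, and let $\mu_j$ be the empirical law of $(x_t-x)/b$ over the visits to $E_j$. Output $\hat f_N(x)=\sum_j\alpha_j\bar r_j$.

**Parametric residuals.** By linear independence, there are finitely many nodes $\xi_j$ for which the stacked matrix $(\Psi(\xi_j))_j$ has full column rank. Let $E_j=\mathbb B(\xi_j,r_0)$, and let $\bar\Psi_j$ be the average of $\Psi(x_t)$ over the visits to $E_j$. Take $r_0\le1$ so small that $(\bar\Psi_j)_j$ always has least singular value at least $c$. Output $\Psi(\cdot)\hat\vartheta$, where $\hat\vartheta$ minimizes $\sum_j|\bar r_j-\bar\Psi_j\vartheta|^2$.

**Theorem 5.** *Let $\ell\le\ell_0$. These regressors are consistent with $\varepsilon_N=CN^{-\beta/(2\beta+n)}$ on $\mathcal H_\beta$ and $\varepsilon_N=CN^{-1/2}$ on $\mathcal L_\Psi$. Consequently, Algorithm 1 has the following worst-case regret.*

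| | $A$ invertible | $A$ arbitrary |
|---|---|---|
| $\mathcal H_\beta$ | $O(T^{n/(2\beta+n)})$ | $O(T^{(\beta+n)/(2\beta+n)})$ |
| $\mathcal L_\Psi$ | $O(\log T)$ | $O(\sqrt T)$ |

The proof is in Appendix D. Together with Theorems 1 and 4, this establishes the informal theorem.

## 6 Concluding Remarks

For nearly linear systems with known actuation and an invertible state matrix, control is as easy as prediction, even though the optimal policy may be discontinuous. Invertibility cannot be dropped.

Our results require a small Lipschitz constant and a planning oracle, and the constants may be exponentially large in the system parameters. We prove the slow rate for one singular system in each dimension $n\ge2$. Whether every singular $A$ has the slow rate remains open.

## Appendix A. Notation and Useful Lemmas

Let $\varphi$ be the standard Gaussian density, $\nu$ the uniform law on the unit ball, and $|x|_P^2=x^\top Px$. Put

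$$\tau=\theta+\tfrac12\in(2\theta,1),\qquad\Omega(x)=e^{\tau q(x)}.$$

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and the learner's random seed. For $\eta\in(0,1]$ chosen below, define

$$Y(x)=\{y:\ |y-Fx|\le(1+\|B\|)\eta\langle x\rangle\}.$$

A process is *advised* if $x_0=0$ and $x_{t+1}=y_t+w_t$, where $y_t\in Y(x_t)$ is $\mathcal F_t$-measurable. The constants in Appendices A–C do not depend on $\ell$.

**Lemma 1.** *There are $\eta>0$, $\rho\in(0,1)$, $c_1>0$ and $k\in\mathbb N$ with the following properties.*

*(a) For $y\in Y(x)$, we have $|y|_P\le\rho|x|_P+C$.*

*(b) For $y\in Y(x)$ and all $x'$, we have $\Omega(x')\varphi(x'-y)\le C\,\Omega(x)\,e^{-c_1(|x|^2+|x'|^2)}$.*

*(c) For every $r$ there is $c_r>0$ such that, for any advised process, any $x$ and any Borel set $E\subset\mathbb B(x,1)$,*

$$\mathbb P(x_{t+k}\in E\mid\mathcal F_t)\ge c_r\,\mathrm{vol}(E)\,e^{-\zeta q(x)}\qquad\text{on }\{|x_t|\le r\}.$$

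*Proof.* (a) Since $F^\top PF\preceq P-Q$, the matrix $F$ is a strict contraction in $|\cdot|_P$. Take $\eta$ small.

(b) The matrix $\Sigma^{-1/2}[F\Sigma^{1/2},\ I]$ has orthonormal rows, so $q(Fx+w)\le q(x)+\frac12|w|^2$. Its first block $M$ satisfies $MM^\top=I-\Sigma^{-1}\prec I$, so $q(Fx)<q(x)$ for $x\ne0$. Consider the quadratic form

$$\tau q(x')-\tau q(x)-\tfrac12|x'-Fx|^2 .$$

It is negative when $x'\neq Fx$ by the first inequality, and when $x'=Fx$, $x\neq0$ by the second. Hence it is negative definite. Replacing $Fx$ by $y\in Y(x)$ adds at most $C\eta(1+|x|^2+|x'|^2)$. This proves (b) for small $\eta$.

(c) Choose $k$ so that $\Sigma_k=\sum_{j<k}F^j(F^j)^\top$ satisfies $\Sigma_k^{-1}\prec\zeta\Sigma^{-1}$. For $j<k$, let $\omega_j=x_{t+j+1}-Fx_{t+j}$ and $d_j=y_{t+j}-Fx_{t+j}$. Given $\mathcal F_t$, the vector $(\omega_j)_j$ has density $\prod_j\varphi(\omega_j-d_j)$. On $\{|x_t|\le r\}$,

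$$\sum_j|d_j|^2\le C\eta^2\Big(1+r^2+\sum_j|\omega_j|^2\Big),\qquad|\omega_j-d_j|^2\le(1+\eta)|\omega_j|^2+\tfrac2\eta|d_j|^2 .$$

The density is therefore at least $c_r\exp(-\frac12(1+C\eta)\sum_j|\omega_j|^2)$, with $C$ independent of $r$. It follows that the law of $x_{t+k}=F^kx_t+\sum_jF^{k-1-j}\omega_j$ dominates a constant multiple of $\mathcal N(F^kx_t,\Sigma_k/(1+C\eta))$. Choose $\eta$ with $(1+C\eta)\Sigma_k^{-1}\prec\zeta\Sigma^{-1}$. The strict inequality absorbs the bounded shift $F^kx_t$ and the shifts within $\mathbb B(x,1)$. ∎

Integrating (b) gives $\mathbb E\,\Omega(y+w)\le C\Omega(x)e^{-c_1|x|^2}$. By this bound, Jensen's inequality and (a), each $U\in\{1+|\cdot|_P^2,\ \sqrt\Omega,\ \Omega\}$ satisfies

$$\mathbb E\,U(y+w)\le\rho_1U(x)+b_0\qquad(y\in Y(x))\tag{3}$$

for some $\rho_1\in(0,1)$ and $b_0>0$. The next two lemmas use splitting [19] and the fixed-point method of [20].

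**Lemma 2.** *For each such $U$ there are $M>0$, $\alpha<1$ and a Borel function $s\ge0$ such that, for $y\in Y(x)$, the measure $\mu_{x,y}=\mathcal N(y,I)-s(x)\nu$ is nonnegative and*

$$\mu_{x,y}(M+U)\le\alpha\,(M+U(x)).$$

*Proof.* Let $r=2b_0/(1-\rho_1)$. The set $S=\{U\le r\}$ is bounded, so there is $s_0\in(0,1)$ with $\mathcal N(y,I)\ge s_0\nu$ for all $x\in S$ and $y\in Y(x)$. Put $s=s_0\mathbf 1_S$ and $M=2b_0/s_0$. On $S$, the left side is at most $(1-s_0/2)M+\rho_1U(x)$. Off $S$, it is at most $M+U(x)-\frac{1-\rho_1}2U(x)$, and there $U\ge\frac r{M+r}(M+U)$. ∎

Note that $\mu_{x,y}(G)=\mathbb E\,G(y+w)$ whenever $\nu(G)=0$.

Call $\{u:|u+Kx|\le\eta\langle x\rangle\}$ the *tube* at $x$. Let $\mathcal Q_g(x,u)$ be the expression in braces in (2), and put $\mathrm{Gap}_g(x,u)=\mathcal Q_g(x,u)-\min_{u'}\mathcal Q_g(x,u')$. The next lemma is a stochastic counterpart of the sensitivity analysis in [1]. It needs no derivatives of the residual.

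**Lemma 3.** *There is $\ell_0\in(0,\eta]$ such that, for $\ell\le\ell_0$ and $g\in\mathcal G_\ell$, equation (2) has a solution with*

$$\nu(h_g-|\cdot|_P^2)=0,\qquad\big|h_g(x)-|x|_P^2\big|\le C\ell\langle x\rangle^2,\qquad h_g\ge-C,\qquad|J_g|\le C.$$

*Outside the tube, $\mathrm{Gap}_g\ge\eta^2/2$. There is a Borel minimizer $\pi_g$, and it lies in the tube.*

*Proof.* Write $v=u+Kx$ and $y=Fx+Bv+g(x)$. The Riccati equation gives

$$\mathrm{cost}(x,u)+|y|_P^2-|x|_P^2=v^\top Hv+R(x,v),$$

where $R=2g^\top P(Fx+Bv)+g^\top Pg$ satisfies $|R|\le C\ell(\langle x\rangle^2+|v|^2)$. For actions in the tube, $y\in Y(x)$.

Apply Lemma 2 with $U=1+|\cdot|_P^2$. On the Banach space of Borel functions with norm $\|G\|=\sup|G|/(M+U)$, define for $j\in\mathbb R$

$$(\mathcal T_jG)(x)=\min_{|v|\le\eta\langle x\rangle}\{v^\top Hv+R(x,v)+\mu_{x,y}(G)\}-j .$$

The objective is Borel in $x$ and continuous in $v$, so the minimum is Borel and has a Borel selector. The operator $\mathcal T_j$ is a monotone $\alpha$-contraction with $\|\mathcal T_j0\|\le C\ell+|j|$. Its fixed point $G_j$ is continuous in $j$ and satisfies $\|G_j\|\le C(\ell+|j|)$.

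Iterating $\mathcal T_j$ from $G_0$ shows that $G_j\le G_0-j$ for $j>0$ and $G_j\ge G_0-j$ for $j<0$. Thus $\nu(G_j)=0$ for some $j$ with $|j|\le|\nu(G_0)|\le C\ell$. Set $h_g=|\cdot|_P^2+G_j$ and $J_g=j+\operatorname{tr}P$. Then (2) holds with the minimum restricted to the tube, and the stated bounds hold for small $\ell_0$.

For every $v\in\mathbb R^m$, we have $|R(x,v)+\mathbb E\,G_j(y+w)|\le C\ell(\langle x\rangle^2+|v|^2)$. Suppose $|v|>\eta\langle x\rangle$. Since $H\succeq I$, the objective at $v$ exceeds the objective at $0$ by at least

$$\big(1-2C\ell(1+\eta^{-2})\big)|v|^2\ge\eta^2/2$$

for small $\ell_0$. The restriction to the tube can therefore be removed. ∎

If $A$ is invertible, we also require $\ell_0\le\sigma_{\min}(A)/2$. Differentiating the Gaussian kernel gives $\nabla W_g(y)=\mathbb E[w\,h_g(y+w)]$ and $\nabla^2W_g(y)=\mathbb E[(ww^\top-I)h_g(y+w)]$. Hence

$$|\nabla W_g(y)|\le C\langle y\rangle^2,\qquad\|\nabla^2W_g(y)-2P\|\le C\ell\langle y\rangle^2.\tag{4}$$

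**Lemma 4.** *Suppose $(h,J)$ solves (2) for $f$, with $-C\le h\le C\langle x\rangle^2$ and $|J|\le C$, and let $\mathrm{Gap}$ be the associated gap. Then $J=J(f)$. For any policy of finite expected cost, the numbers $\gamma_t=\mathbb E\,\mathrm{Gap}(x_t,u_t)$ satisfy*

$$\sum_{t<T}\min\{\gamma_t,1\}-C\le\mathsf{Reg}_T(f)\le\sum_{t<T}\gamma_t+C.$$

*Proof.* Let $R_t=\sum_{i<t}(\mathbb E\,\mathrm{cost}(x_i,u_i)-J)$. Telescoping (2) gives

$$R_t=\sum_{i<t}\gamma_i+h(0)-\mathbb Eh(x_t),$$

which proves the upper bound for $R_T$.

Now let $t<T$ be the last time whose expected cost is at most $J+1$, or $t=0$ if there is none. Then $\mathbb Eh(x_t)\le C$, and

$$R_T\ge R_t-J+(T-t-1)\ge\sum_{i<t}\gamma_i+(T-t)-C.$$

This proves the lower bound for $R_T$. In particular, no policy has average cost below $J$. A minimizing policy has $|u|\le C\langle x\rangle$ and zero gaps, so it attains $J$. Thus $J=J(f)$ and $R_T=\mathsf{Reg}_T(f)$. ∎

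## Appendix B. Stability Analysis

*Proof of Theorem 2.* Every $g_N$ lies in $\mathcal G_\ell$, so every action lies in the tube by Lemma 3. Since $f\in\mathcal G_\ell$ and $\ell\le\eta$, the process is advised. Iterating (3) with $U=\Omega$ gives, for $t\ge t'$,

$$\mathbb E[\Omega(x_t)\mid\mathcal F_{t'}]\le C+\rho_1^{\,t-t'}\Omega(x_{t'}).\tag{5}$$

Take $t'=0$. ∎

## Appendix C. Regret Analysis

### C.1 Proof outline

Lemma 5 shows that the smoothed value function is Lipschitz in the residual, for a fixed Gaussian $L^2$ norm. Lemma 6 turns this into a bound on the gap by a second difference. Lemma 7 averages that second difference, and is the only step that uses invertibility.

For $f,g\in\mathcal G_\ell$, write

$$\Delta(x)=|f(x)-g(x)|,\qquad a^2=\int\Delta(x)^2\,\Omega(x)^{-1}dx .$$

**Lemma 5.** *For $y\in Y(x)$, we have $|(W_f-W_g)(y)|+|\nabla(W_f-W_g)(y)|\le Ca\sqrt{\Omega(x)}$.*

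*Proof.* Let $D=h_f-h_g$, so that $\nu(D)=0$. By symmetry, assume $\epsilon=J_f-J_g\ge0$. Apply Lemma 2 with $U=\sqrt\Omega$, and set $V=M+\sqrt\Omega$.

Insert each minimizer into the other Bellman equation and use (4). This gives points $y_1,y_2\in Y(x)$ with

$$D(x)+\epsilon\le\bar\Delta(x)+\mu_{x,y_1}(D),\qquad-D(x)-\epsilon\le\bar\Delta(x)+\mu_{x,y_2}(-D),\tag{6}$$

where $\bar\Delta(x)=C\langle x\rangle^2\Delta(x)$. By Lemma 1(b),

$$\mathbb E\,\bar\Delta(y+w)^2\le Ca^2\Omega(x)\qquad(y\in Y(x)).\tag{7}$$

Let $Z\ge0$ be the least number with $D\le\bar\Delta+ZV$. It is finite because $D$ grows at most quadratically. The first inequality of (6), together with (7) and Lemma 2, yields

$$D+\epsilon\le\bar\Delta+(Ca+\alpha Z)V.$$

Hence $Z\le Ca/(1-\alpha)$. Integrating the last display against $\nu$ gives $\epsilon\le Ca$. The same argument applied to the second inequality of (6) now gives $-D\le\bar\Delta+CaV$.

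Thus $|D|\le\bar\Delta+Ca\sqrt\Omega$. By (7) and (3), $\mathbb E\,D(y+w)^2\le Ca^2\Omega(x)$. Apply Cauchy–Schwarz to $\mathbb E\,D(y+w)$ and $\mathbb E[wD(y+w)]$. ∎

For the true residual $f$, define $z(x)=Ax+f(x)$ and

$$\Phi(z)=\min_u\{|u|^2+W_f(z+Bu)\},$$

$$S_r(z)=\sum_{i=1}^m\big[2r^2+2\Phi(z)-\Phi(z+rBe_i)-\Phi(z-rBe_i)\big].$$

The function $\Phi$ is continuous, and $|\Phi(z)|\le C\langle z\rangle^2$.

**Lemma 6.** *We have $S_r\ge0$. With $L(x)=C\big(a\sqrt{\Omega(x)}+\langle x\rangle^2\Delta(x)\big)$,*

$$\mathrm{Gap}_f(x,\pi_g(x))\le L(x)\,\|\pi_g(x)-\pi_f(x)\|_\infty,\tag{8}$$

$$\mathrm{Gap}_f(x,\pi_g(x))\le S_r(z(x))\qquad\text{for every }r\ge L(x).\tag{9}$$

*Proof.* Write $u=\pi_g(x)$, $u^*=\pi_f(x)$ and $\gamma=\mathrm{Gap}_f(x,u)$. Since $u$ minimizes $\mathcal Q_g(x,\cdot)$,

$$\gamma\le(\mathcal Q_f-\mathcal Q_g)(x,u)-(\mathcal Q_f-\mathcal Q_g)(x,u^*).$$

Both actions lie in the tube, which is convex. On the tube, (4) and Lemma 5 bound the $\ell_1$ norm of $\nabla_u(\mathcal Q_f-\mathcal Q_g)$ by $L(x)$. This proves (8).

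Let $z=z(x)$ and $v\in\mathbb R^m$. Using the action $u-v$ at $z+Bv$, and the action $u^*+v$ at $z-Bv$, gives

$$\Phi(z+Bv)\le\Phi(z)+\gamma-2v^\top u+|v|^2,\qquad\Phi(z-Bv)\le\Phi(z)+2v^\top u^*+|v|^2 .$$

Adding these, we obtain

$$2v^\top(u-u^*)\le\gamma+\big[2|v|^2+2\Phi(z)-\Phi(z+Bv)-\Phi(z-Bv)\big].$$

The same computation at an arbitrary $z$, with $u=u^*$ a minimizer there, shows that the bracket is always nonnegative. So $S_r\ge0$.

Finally, choose $v=\pm re_i$ with $v^\top(u-u^*)=r\|u-u^*\|_\infty$. By (8), this quantity is at least $\gamma$. Hence $2\gamma\le\gamma+S_r(z)$. ∎

**Lemma 7.** *Let $A$ be invertible. For $\mathbf k\in\mathbb Z^n$, $X_{\mathbf k}=\mathbf k+[0,1)^n$ and $r>0$,*

$$\int_{X_{\mathbf k}}S_r(z(x))\,dx\le Cr^2\langle\mathbf k\rangle^2 .$$

*Proof.* For $r>1$, use $S_r(z)\le C(r^2+\langle z\rangle^2)$. Now let $r\le1$.

Since $|z(x)-z(x')|\ge\frac12\sigma_{\min}(A)|x-x'|$, we have $\mathrm{vol}(z^{-1}(E))\le C\,\mathrm{vol}(E)$ for every Borel set $E$. Also, $z(X_{\mathbf k})$ lies in a ball of fixed radius around $z(\mathbf k)$. Let $\chi\ge0$ be a translate of a fixed smooth, compactly supported function, chosen to equal $1$ on this ball. Because $S_r\ge0$, the integral is at most a constant times

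$$\int S_r\chi=\sum_i\Big(2r^2\!\int\chi+\int\Phi(z)\big[2\chi(z)-\chi(z-rBe_i)-\chi(z+rBe_i)\big]dz\Big).$$

The last bracket is $O(r^2)$. It is supported in a ball of fixed radius on which $|\Phi|\le C\langle\mathbf k\rangle^2$. ∎

### C.2 Proof of Theorem 3

Fix an epoch $N$, and write $g=g_N$ and $\varepsilon=\varepsilon_N$. Put

$$\mathsf p(x)=e^{-c_1|x|^2}/\Omega(x),\qquad\Gamma=\int\mathrm{Gap}_f(x,\pi_g(x))\,\mathsf p(x)\,dx .$$

Gaps in the tube are at most $C\langle x\rangle^2$, so $\Gamma\le C$ surely.

For $N<t<2N$, Lemma 1(b) and (5) bound the conditional density of $x_t$ given $\mathcal F_N$ by

$$C\big(1+\rho_1^{\,t-1-N}\Omega(x_N)\big)\,\mathsf p(x).$$

The model $g$ is $\mathcal F_N$-measurable, and $\mathbb E\,\Omega(x_N)\le C$. The expected gaps of the epoch, including the step $t=N$, therefore sum to at most

$$C+CN\,\mathbb E\Gamma.\tag{10}$$

By Minkowski's integral inequality and Definition 1,

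$$(\mathbb Ea^4)^{1/2}\le\varepsilon^2\int e^{(2\theta-\tau)q(x)}dx\le C\varepsilon^2 .$$

Since $\theta<\tau/2$, it follows that

$$(\mathbb EL(x)^4)^{1/4}\le C\varepsilon\sqrt{\Omega(x)}.\tag{11}$$

*Arbitrary $A$.* By (8), the gap is at most $2\eta\langle x\rangle L(x)$. Then (11) gives $\mathbb E\Gamma\le C\varepsilon$.

*Invertible $A$.* The gap vanishes when $L(x)=0$. The functions $S_r$ and $z$ are deterministic, so (9) gives

$$\mathbb E\,\mathrm{Gap}_f(x,\pi_g(x))\le\sum_{j\in\mathbb Z}\mathbb P\big(2^{j-1}<L(x)\le2^j\big)\,S_{2^j}(z(x)).$$

For $x\in X_{\mathbf k}$, Markov's inequality and (11) bound the probability by $\min\{1,(d_{\mathbf k}2^{-j})^4\}$, where $d_{\mathbf k}=C\varepsilon\sup_{X_{\mathbf k}}\sqrt\Omega$. Moreover,

$$\sum_{j\in\mathbb Z}4^j\min\{1,(d_{\mathbf k}2^{-j})^4\}\le Cd_{\mathbf k}^2.$$

Lemma 7 now yields

$$\mathbb E\Gamma\le C\varepsilon^2\sum_{\mathbf k}\langle\mathbf k\rangle^2\,\sup_{X_{\mathbf k}}\Omega\,\sup_{X_{\mathbf k}}\mathsf p\le C\varepsilon^2\sum_{\mathbf k}e^{C\langle\mathbf k\rangle-c_1|\mathbf k|^2}\le C\varepsilon^2 .$$

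In both cases, sum (10) over the epochs and apply Lemma 4. ∎

## Appendix D. Analysis of the Regressors

**Lemma 8.** *Consider an advised process and a Borel set $E\subset\mathbb B(x,1)$, and put $\bar m=N\,\mathrm{vol}(E)\,e^{-\zeta q(x)}$. With probability at least $1-Ce^{-c\bar m}$, the process visits $E$ at least $c\bar m$ times before time $N$.*

*Proof.* Since $\bar m\le CN$, we may assume $N\ge4k$. Lemma 1(a) and a chi-square tail bound give

$$\sum_{t<N}|x_t|^2\le C\Big(N+\sum_{t<N}|w_t|^2\Big)\le C'N$$

except with probability $e^{-cN}$. Set $r^2=4kC'$. For the indices $j\ge0$ with $(j+1)k<N$, define

$$I_j=\mathbf 1\{|x_{jk}|\le r\},\qquad V_j=I_j\mathbf 1\{x_{(j+1)k}\in E\}.$$

There are at least $3N/(4k)$ such indices. On the event above, $\sum_jI_j\ge N/(2k)$.

Let $p=c_r\bar m/N$. Lemma 1(c) implies $\mathbb E[e^{-V_j+pI_j/2}\mid\mathcal F_{jk}]\le1$. By Markov's inequality for the product of these terms,

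$$\mathbb P\Big(\sum_jI_j\ge\frac N{2k},\ \sum_jV_j\le\frac{pN}{8k}\Big)\le e^{-pN/(8k)}.\qquad∎$$

*Proof of Theorem 5.* The responses equal $f(x_t)+w_t$. Let $\bar w_j$ be the average noise over the visits to $E_j$. A visit at time $t$ is determined before $w_t$ is drawn. So the noises at successive visits, continued by independent copies, are i.i.d. $\mathcal N(0,I)$. Their running means form a reverse martingale, and Doob's inequality gives

$$\mathbb E\big[|\bar w_j|^4\,\mathbf 1\{\text{at least }c\bar m\text{ visits}\}\big]\le C\bar m^{-2}.\tag{12}$$

We also always have $|g_N(x)-f(x)|\le2\ell\langle x\rangle$.

For $\mathcal H_\beta$ and $b\le1$, each ball has $\bar m=cb^{-2\beta}$. When all balls are visited, the weights reproduce $p_x(x)=f(x)$, so

$$|\hat f_N(x)-f(x)|\le Cb^\beta+C\sum_j|\bar w_j| .$$

By Lemma 8, some ball has too few visits with probability at most $Ce^{-cb^{-2\beta}}\le Cb^{4\beta}$. Together with (12), this gives

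$$(\mathbb E|g_N(x)-f(x)|^4)^{1/4}\le C\langle x\rangle b^\beta\le CN^{-\beta/(2\beta+n)}e^{\theta q(x)}.$$

The last step uses $\zeta\beta/(2\beta+n)<\theta$. When $b>1$, the first inequality is immediate.

For $\mathcal L_\Psi$, each ball has $\bar m\ge cN$. When all balls are visited, $|\hat\vartheta-\vartheta|\le C\sum_j|\bar w_j|$. The same argument gives the bound $C\langle x\rangle N^{-1/2}$.

The regret bounds follow from Theorem 3. ∎

## Appendix E. Lower Bounds

We use a sequential form of Assouad's method [21]. Decreasing $\ell$ only shrinks the classes, so assume $\ell\le\ell_0$.

**Lemma 9.** *Let $f_\sigma\in\mathcal G_\ell$, $\sigma\in\{\pm1\}^M$, have Bellman solutions as in Lemma 4, with uniform constants. Let $X_1,\dots,X_M$ be disjoint subsets of a fixed bounded set, with total volume at least $2^{-n}$. Let $\kappa\in(0,1]$. Suppose that whenever $\sigma$ and $\sigma'$ differ only in coordinate $j$:*

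*(i) the KL divergence between the laws of the two $T$-step trajectories, including the seed, is at most $1/8$;*

*(ii) $\mathrm{Gap}_\sigma(x,u)+\mathrm{Gap}_{\sigma'}(x,u)\ge\kappa$ for all $x\in X_j$ and all $u$.*

*Then $\max_\sigma\mathsf{Reg}_T(f_\sigma)\ge c\kappa T-C$.*

*Proof.* We may assume that every regret is at most $T$, so every total expected cost is at most $CT$. For a large constant $r$, the events $\mathcal E_t=\{|x_{t-1}|+|u_{t-1}|\le r\}$ then satisfy $\sum_{t=1}^{T-1}\mathbb P_\sigma(\mathcal E_t^c)\le T/4$. On $\mathcal E_t$, the conditional density of $x_t$ is at least $c$ on $\bigcup_jX_j$.

Let $u_t(x)$ be the action that the learner would take if $x_t=x$. It is a function of the earlier history and the seed. Put

$$\phi_{\sigma,t}(x)=\mathbb E_\sigma\big[\mathbf 1_{\mathcal E_t}\min\{\kappa,\mathrm{Gap}_\sigma(x,u_t(x))\}\big].$$

Under $f_\sigma$, we have $\min\{\gamma_t,1\}\ge c\sum_j\int_{X_j}\phi_{\sigma,t}$. By (i) and Pinsker's inequality, neighboring laws are within $1/4$ in total variation. For $x\in X_j$, (ii) therefore gives

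$$\phi_{\sigma,t}(x)+\phi_{\sigma',t}(x)\ge\kappa\big(\mathbb P_\sigma(\mathcal E_t)-\tfrac14\big).$$

Average over $\sigma$, sum over $j$ and $t$, and apply Lemma 4. ∎

**The family of residuals.** Let $b=1/\lceil T^{1/(2\beta+n)}\rceil$ and $\delta=c_0b^\beta$. Divide an axis-parallel unit cube $X$ into cells of side $b$ with centers $o_j$. Fix a smooth function $\psi$ with values in $[0,1]$ that is even in each coordinate, is supported in $(-\frac12,\frac12)^n$, and equals $1$ on $[-\frac14,\frac14]^n$. For a unit vector $v$, set

$$f_\sigma(x)=f_0(x)+\delta v\sum_j\sigma_j\psi\Big(\frac{x-o_j}b\Big),\qquad X_j=o_j+\Big[-\frac b4,\frac b4\Big]^n.$$

The added term has supremum, Lipschitz and Hölder constants $O(c_0)$. So for small $c_0$, we have $f_\sigma\in\mathcal H_\beta$ whenever $f_0$ satisfies the conditions of the class with constants $\ell/2$ and $\Lambda/2$.

Under any policy, $x_t$ has density at most $1$ for $t\ge1$. The KL divergence between neighbors is thus

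$$\tfrac12\sum_{t<T}\mathbb E_\sigma|f_\sigma(x_t)-f_{\sigma'}(x_t)|^2\le2\delta^2(1+Tb^n)\le4c_0^2 .$$

Condition (i) holds for small $c_0$. It remains to check (ii).

### E.1 Proof of Theorem 4

Take $f_0=0$, center $X$ at the origin, and choose $v$ with $B^\top Pv\ne0$. Let $\sigma,\sigma'$ differ only in coordinate $j$, and let $x\in X_j$. Outside the tube, both gaps are at least $\eta^2/2$.

For $u$ in the tube, use (4) with $\delta$ in place of $\ell$, which is allowed because $f_\sigma\in\mathcal G_\delta$. Also use Lemma 5, with $a\le C\delta b^{n/2}$. These give

$$\nabla_u\mathcal Q_\sigma(x,u)-\nabla_u\mathcal Q_{\sigma'}(x,u)=\pm4\delta B^\top Pv+O(\delta^2+\delta b^{n/2}).$$

For large $T$, one of the two gradients therefore has norm at least $c\delta$. The Hessians are bounded on bounded sets. A step of length $c'\delta$ against that gradient, with $c'$ small, lowers the corresponding objective by at least $c''\delta^2$. So (ii) holds with $\kappa=c''\delta^2$, and Lemma 9 gives regret at least $cT^{n/(2\beta+n)}$. ∎

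### E.2 Proof of Theorem 1

In this subsection, subscripts on $x$ and $w$ denote coordinates. Here $K=0$ and $F=A$. Take $v=e_2$ and $f_0(x)=\gamma\cos(x_2)e_1$, where $\gamma\in(0,1)$ is a small fixed constant. Then

$$Ax+f_0(x)=s(x)e_1,\qquad s(x)=x_1/2+\gamma\cos x_2 .$$

**Step 1: for large $s$, small actions are suboptimal under $f_0$.** Define $\Xi$ by

$$\min_u\{u^2+W_{f_0}(se_1+ue_2)\}=\tfrac43s^2+\Xi(s).$$

Equation (2) says that $h_{f_0}(x)=|x|^2+\frac43s(x)^2+\Xi(s(x))-J_{f_0}$. Put $S=s/2+w_1/2+\gamma\cos(u+w_2)$. Taking expectations gives

$$
\begin{aligned}
u^2+W_{f_0}(se_1+ue_2)={}&\tfrac43s^2+\text{const}+2u^2+\tfrac43\gamma e^{-1/2}s\cos u\\
&+\tfrac43\gamma^2\,\mathbb E\cos^2(u+w_2)+\mathbb E\,\Xi(S).
\end{aligned}\tag{13}
$$

Use the minimizer for $s'$ at $s$, with the same noise. This yields

$$\Xi(s)-\Xi(s')\le\tfrac43\gamma|s-s'|+\mathbb E[\Xi(S)-\Xi(S')],\qquad S-S'=\tfrac12(s-s').$$

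Iterate this inequality. The iterates have bounded fourth moments, their difference tends to zero, and $\Xi$ is continuous with at most quadratic growth. The remainder therefore tends to zero, and $\Xi$ is $\frac83\gamma$-Lipschitz.

The last two terms of (13) thus vary by at most $C$ as $u$ varies. Consequently there is $s_0$ such that, for all $s\ge s_0-2$, the action $u=\pi$ beats every action with $|u|\le1$ by at least $2$. Center $X$ at $2s_0e_1$, and enlarge $s_0$ so that $\eta\langle x\rangle\ge\pi$ on $X$. Note that $s(x)\ge s_0-2$ on $X$.

**Step 2: all sign patterns share one value function.** Let $f_+$ be the residual with all signs positive, and let $h,J,W,\Phi$ be its associated quantities. The map $x\mapsto Ax+f_+(x)$ is even in $x_2$, so $h$ is even in $x_2$ by (2). It follows that $W$ and $\Phi$ are even in their second coordinates.

The vectors $Ax+f_\sigma(x)$ and $Ax+f_+(x)$ differ at most in the sign of that coordinate. Hence $(h,J)$ solves (2) for every $f_\sigma$. We use this common solution in Lemma 9.

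**Step 3: guessing the sign has a first-order cost.** Fix $x\in X_j$ and write $s=s(x)$. For $|u|\le\pi$, the point $se_1+ue_2$ lies in $Y(x)$, so Lemma 5 gives $|W-W_{f_0}|\le C\delta$ there. By Step 1 and evenness, for large $T$ the function $u\mapsto u^2+W(se_1+ue_2)$ has minimizers $\pm u_0$ with $u_0>1$. The actions $\pm(u_0-\delta)$ then show that

$$\Phi(se_1\pm\delta e_2)\le\Phi(se_1)-2\delta+\delta^2 .$$

If $|u|$ exceeds a large constant, both gaps are at least $1$, because $W$ is bounded below. Otherwise, (4) gives

$$
\begin{aligned}
\mathrm{Gap}_\sigma(x,u)+\mathrm{Gap}_{\sigma'}(x,u)
&=\sum_\pm\big[u^2+W(se_1+(u\pm\delta)e_2)-\Phi(se_1\pm\delta e_2)\big]\\
&\ge2\big[u^2+W(se_1+ue_2)-\Phi(se_1)\big]+4\delta-C\delta^2\\
&\ge\delta .
\end{aligned}
$$

Lemma 9 with $\kappa=\delta$ gives regret at least $cT^{(\beta+n)/(2\beta+n)}$.

**The parametric claim.** Let $\Psi$ have columns $\cos(x_2)e_1$ and $e_2$. Take $M=1$, $X_1=X$ and $f_\pm=f_0\pm\delta e_2$, with $\delta=c_0/\sqrt T$. The KL divergence is $2c_0^2$, so (i) holds. Steps 2 and 3 apply unchanged, and Lemma 9 gives regret at least $c\sqrt T$. ∎
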